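# The Cost of Hidden Switching: Information Bound and Breakdown Threshold for Jump Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of identifying a jump linear model from inputs and outputs measured in Gaussian noise of known variance $\sigma^2$ is studied in the limit of long records. The input and switching sequences are deterministic and unknown, and the inputs of each submodel are bounded with a limiting density. We determine the exact asymptotic bound on the estimation error. We give an estimator that approaches it as closely as desired at every noise level, with no rank condition and no knowledge of the number $K$ of submodels.

The bound is then compared with the clairvoyant Cramér–Rao bound, which assumes known labels. For fixed dimensions, at high signal-to-noise ratio (SNR) with decodable labels, a geometric criterion locates the noise variance at which the two bounds separate, within a factor $8p$ for $p$ outputs. For one output the criterion is explicit. Reliable labeling does not suffice: an exponentially small labeling error can coexist with a loss exponential in $K$. At low SNR the bound grows as $\sigma^{2\tau}$ for an integer $\tau$. For almost every system we bound $\tau$ from both sides in terms of the number of sensors.

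## I. INTRODUCTION

A jump linear model (JLM) passes its input through one of $K$ matrices $\Theta_1,\dots,\Theta_K$, and the active matrix changes without being observed. If the active matrix is determined by the input, the system is a piecewise linear model (PLM). We wish to estimate the matrices from noisy measurements of both input and output.

Li, Dong, Ji and Tong [1] proposed spectral clustering on subspace (SCS) for this problem. In their simulations SCS meets a clairvoyant Cramér–Rao bound (C-CRB), computed as if the labels were known, once the SNR passes a threshold. They leave the threshold uncharacterized, assume that $K$ is known, and need at least $K$ sensors per input.

A more basic question lies behind these limitations. Each sample brings a new unknown input and a new unknown label, so the C-CRB need not be attainable by any method. We ask what the true bound is, when it agrees with the clairvoyant one, and how it depends on the number of sensors.

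### A. Related Work

Algebraic methods fit polynomials that vanish on the submodels [2], [3]. Gaussian noise can be removed from a polynomial without bias [4]. This gives consistent estimators for quadrics [5], pairs of lines [6] and switched autoregressive systems [7]. The most general result we know is that of González-Sanz, Mordant, Samperio and Sen [8], who estimate the equations of an algebraic set at rate $N^{-1/2}$. These works do not determine the best attainable covariance. The first step of our algorithm belongs to this family.

The unknown inputs are incidental parameters in the sense of Neyman and Scott [9]. For one linear submodel with random inputs, Bickel and Ritov [10] obtained efficient estimators. The principle of projecting the score onto the unbiased estimating functions is classical [11]–[13]. We compute this projection for JLMs using the Segal–Bargmann isometry [14] and an approximation lemma of the type studied by Newman and Shapiro [15].

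Separation thresholds are known for finite Gaussian mixtures [16]. Here each component is a whole subspace carrying an unknown distribution, and all components intersect. That low-SNR performance is set by a moment order is known in orbit estimation [17]. Polynomial lifting has also been used to weaken the independence assumption in subspace clustering [18].

### B. Summary of results, contributions, and organization

Section II states the assumptions. Section III gives the information matrix $J$ as an extremal problem over the polynomials that vanish on the submodels. Theorem 1 shows that $J^{-1}$ is the exact local minimax bound. Section IV presents the estimator.

Section V analyzes $J$.

- Theorem 2 gives a sufficient and a necessary condition for attaining the C-CRB, for fixed dimensions and decodable labels. They differ by a factor $8p$ in noise variance, whatever $K$ is.
- Theorem 3 makes them explicit. For one output the critical variance is of order $\min_j\Delta_j^2/j$, where $\Delta_j$ is the distance from a noiseless sample to the $j$th nearest other submodel. In the worst case, as $K\to\infty$, a squared distance of $2K\sigma^2$ is required, and the constant 2 is sharp.
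- Theorem 4 shows that the number of sensors controls the exponent of the error at low SNR.

Section VI gives two examples, and the proofs are in the Appendix. In all results $N\to\infty$ first. The thresholds are those of the best possible estimator, and we do not analyze SCS itself.

| Symbol | Meaning |
|---|---|
| $q,\ p,\ D=q+p$ | numbers of inputs, outputs and sensors |
| $S_k,\ V$ | the subspace $\{(x,\Theta_kx)\}$ and the union of these subspaces |
| $\Pi_k$ | orthogonal projector onto $S_k^\perp$ |
| $g$ | standard Gaussian vector in $\mathbb R^D$ |
| $\zeta$ | Gaussian vector in $\mathbb C^D$ with density $\pi^{-D}e^{-\lvert w\rvert^2}$ |
| $c,\ C$ | positive constants that may change between lines |

## II. PROBLEM FORMULATION AND ASSUMPTIONS

We observe
$$z_n=\mu_n+\sigma g_n,\qquad \mu_n=(d_n,\Theta_{k_n}d_n),\qquad n=1,\dots,N,$$
where $d_n\in\mathbb R^q$ is the input and $k_n\in\{1,\dots,K\}$ is the label. Points of $\mathbb R^D$ are written $z=(x,y)$.

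- **A1:** The $g_n$ are i.i.d. standard Gaussian and $\sigma>0$ is known. Known but unequal input and output variances reduce to this case by scaling.
- **A2:** The matrices $\Theta_k$ are distinct. Their number is unknown, and the subspaces may intersect in any way.
- **A3:** The inputs and labels are deterministic and the inputs are bounded. For each $k$, the measure $N^{-1}\sum_{n:k_n=k}\delta_{d_n}$ converges weakly to a nonzero absolutely continuous measure $\lambda_k$.

A3 is the excitation condition. It imposes no dwell time and allows input-dependent switching, so it covers PLMs with arbitrarily shaped partitions. It excludes finite input alphabets.

Let $\nu_k$ be the image of $\lambda_k$ on $S_k$, let $\pi_k$ be its mass, and put $\nu=\sum_k\nu_k$. Let $R$ be the largest norm of a point in the support of $\nu$.

A *local sequence* consists of parameters $\Theta_N=\Theta+O(N^{-1/2})$ and uniformly bounded input and label records, one for each $N$, with the limits in A3. Estimated submodels are ordered to match $\Theta$.

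For a perturbation $h=(H_1,\dots,H_K)$ of $\Theta$ and a point $\mu=(x,\Theta_kx)$, put $L_k\mu=\Pi_k(0,H_kx)$. Extend $L_k$ by zero on $S_k^\perp$. The C-CRB of [1], multiplied by $N$, converges to $J_c^{-1}$, where
$$h^{T}J_ch=\sigma^{-2}\sum_k\int|L_k\mu|^2\,d\nu_k .$$

## III. AN INFORMATION BOUND

### A. A sketch of ideas

Take two scalar submodels and $F=(y-\theta_1x)(y-\theta_2x)$. Since $F(\mu_n)=0$, the statistic $F(z_n)-\sigma^2(1+\theta_1\theta_2)$ has mean zero for every input and label. Every multiple of $F$ gives another such statistic. Each carries information equal to its squared sensitivity to $\theta$ divided by its variance. We show that together they carry all the available information.

### B. The bound

On polynomials define $\mathcal H=\exp(-\sigma^2\nabla^2/2)$, so that $\mathbb E\,\mathcal HF(\mu+\sigma g)=F(\mu)$. For an entire function $F$, always taken real on $\mathbb R^D$, put
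$$\|F\|_{\mu,\sigma}^2=\sum_\alpha\frac{\sigma^{2|\alpha|}}{\alpha!}\big(\partial^\alpha F(\mu)\big)^2=\mathbb E|F(\mu+\sigma\zeta)|^2,\qquad \|F\|^2=\int\|F\|^2_{\mu,\sigma}\,d\nu .$$
The sensitivity of $F$ in the direction $h$ is
$$b_h(F)=\sum_k\int\nabla_yF(\mu)^{T}H_kx\,d\nu_k .$$
Let $\mathcal I$ be the set of polynomials vanishing on $V$, and let $\mathcal I_m$ consist of those of degree at most $m$. Define
$$h^{T}Jh=\sup_{0\ne F\in\mathcal I}\frac{b_h(F)^2}{\|F\|^2}. \tag{1}$$
Define $J_m$ in the same way from $\mathcal I_m$, with $J_m=0$ if $\mathcal I_m=\{0\}$.

**Theorem 1.** *Under A1–A3, $J_m$ is positive definite for $m\ge2K$, and $J_m\uparrow J\preceq J_c$.*

*(a) For every estimator, even one that knows $K$, every vector $a$ and every $\varepsilon>0$, there is a local sequence along which*
$$\liminf_{N}\ N\,\mathbb E\big(a^{T}(\hat\Theta-\Theta_N)\big)^2\ \ge\ a^{T}J^{-1}a-\varepsilon .$$

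*(b) Along every local sequence, Algorithm 1 with degree $m\ge2K$ satisfies $\mathbb P(\hat K=K)\to1$ and*
$$\sqrt N(\hat\Theta-\Theta_N)\Rightarrow\mathcal N(0,J_m^{-1}).$$

*Proof:* See Appendix B.

## IV. THE ESTIMATION ALGORITHM

Write $\langle F\rangle=N^{-1}\sum_n\mathcal HF(z_n)$. Let $v(z)$ list the monomials of degree at most $m$. Let $\eta$ list the moments of $\lambda_1,\dots,\lambda_K$ up to that degree. Then $\int v\,d\nu=A(\Theta)\eta$ for a matrix $A(\Theta)$ with polynomial entries, whose left null space is $\mathcal I_m$.

> **Algorithm 1** (inputs: the data, $\sigma$, and a degree $m$)
>
> 1. For $K'=1,2,\dots$, minimize $\big\langle\prod_{k\le K'}|y-\Theta'_kx|^2\big\rangle$ over $\Theta'$. Let $\hat K$ be the first $K'$ whose infimum is at most $N^{-1/4}$, and let $\tilde\Theta$ be a minimizer. Raise $m$ to $2\hat K$ if it is smaller.
> 2. Find a probability measure $\hat\nu$ with $|\int z^\alpha d\hat\nu-\langle z^\alpha\rangle|\le N^{-1/4}$ for $|\alpha|\le\log\log N$. Split it according to the nearest subspace of $\tilde\Theta$. Let $\hat\eta$ list the $x$-moments of the parts.
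> 3. Let the orthonormal columns of $U$ span the eigenvectors of $A(\tilde\Theta)A(\tilde\Theta)^T$ with eigenvalue at most $N^{-1/2}$. Put
> $$\hat\Sigma=\frac1N\sum_n\mathcal Hv(z_n)\,\mathcal Hv(z_n)^T,\qquad \hat W=U(U^T\hat\Sigma U)^{-1}U^T .$$
> 4. Let $\hat B$ be the Jacobian of $\Theta'\mapsto A(\Theta')\hat\eta$ at $\tilde\Theta$. Return
> $$\hat\Theta=\tilde\Theta+(\hat B^T\hat W\hat B)^{-1}\hat B^T\hat W\big(\langle v\rangle-A(\tilde\Theta)\hat\eta\big).$$

*Remark 1.* No observation is ever labeled. All steps are well defined with probability tending to one. The cost can grow exponentially with $K$.

## V. PERFORMANCE ANALYSIS

### A. The breakdown threshold

Fix $q$ and $p$, and consider a sequence of models satisfying A1–A3 in which $K$, $\Theta$, the $\lambda_k$ and $\sigma$ may all vary. We say that *the C-CRB is attainable* if $J\succeq(1-o(1))J_c$ along the sequence.

Put $M_k=\int\mu\mu^Td\nu_k$, and let $\ell_k$ be its least eigenvalue on $S_k$. A property holds *for most of the input* if the points where it fails contribute at most $o(1)M_k$ to $M_k$, uniformly in $k$. For $\mu\in S_k$, let $\Delta_1(\mu)\le\dots\le\Delta_{K-1}(\mu)$ be its distances to the other subspaces.

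- **A4** (high SNR and decodable labels): We have $\min_k\ell_k/(\pi_k\sigma^2)\to\infty$. Moreover $\Delta_1\ge\delta$ for most of the input, where
$$\log\frac{R}{\sigma\min_k\pi_k}=o(\delta^2/\sigma^2).$$

A4 implies $R/\sigma\to\infty$ and $\delta/\sigma\to\infty$. Define the *ambiguity* of $\mu\in S_k$ by
$$\xi_\sigma(\mu)=\inf\big\{\|G-1\|_{\mu,\sigma}^2:\ G\text{ entire},\ G(\mu)=1,\ G=0\text{ on }S_j\text{ for all }j\ne k\big\}.$$
It increases with $\sigma$ and does not depend on the input distribution.

**Theorem 2.**

*(a) Under A4, the C-CRB is attainable if $\xi_{2\sigma}\le o(1)$ for most of the input.*

*(b) If the C-CRB is attainable, then $\xi_{\sigma/\sqrt{2p}}\le o(1)$ for most of the input.*

*Proof:* See Appendix C.

The next theorem uses only distances. Put $s(\mu)^2=\min_j\Delta_j(\mu)^2/j$.

**Theorem 3.** *Assume A4 and fix $\varepsilon\in(0,1/2)$.*

*(a) The C-CRB is attainable if $\sigma^2\le s^2/13$ for most of the input. When $p=1$, it is attainable only if $\sigma^2\le30Ds^2$ for most of the input.*

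*(b) The C-CRB is attainable if $\sum_j\sigma^2/\Delta_j^2\le\frac12-\varepsilon$ for most of the input.*

*(c) The constant $\frac12$ is sharp. For all $q$ and $p$ there are models with $K\to\infty$ that satisfy A4 and have $\sum_j\sigma^2/\Delta_j^2\le\frac12+\varepsilon$ for most of the input, yet a diagonal entry of $J^{-1}$ is at least $e^{cK}$ times that of $J_c^{-1}$. In these models, assigning each observation to the nearest true subspace mislabels a fraction at most $e^{-cK}$.*

*Proof:* See Appendix D.

*Remark 2.* For a fixed model and $\sigma\to0$, A4 and the condition in (b) hold with $\delta=\sqrt\sigma$. The agreement with the C-CRB observed in [1] is therefore achievable for every JLM satisfying A1–A3. Part (c) shows that accurate labeling alone does not guarantee it.

### B. Low SNR and the number of sensors

Let $\tau$ be the least $m$ for which $J_m$ is positive definite. It does not depend on $\sigma$. Put
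$$\kappa(t)=\binom{D+t-1}{t}\Big/\binom{q+t-1}{t}.$$
The sensor requirement of [1] is $K\le\kappa(1)$.

**Theorem 4.** *Assume A1–A3.*

*(a) For fixed $\Theta$ and $\lambda_1,\dots,\lambda_K$, we have $c\sigma^{2\tau}\le\|J^{-1}\|\le C\sigma^{2\tau}$ for large $\sigma$. Always $\tau\le2K$. If the $S_k$ are linearly independent, which is the rank condition of [1], then $\tau\le4$.*

*(b) For almost every $\Theta$, every input and every integer $t\ge1$:*

- *$\tau\le2t+2$ if $K\le\kappa(t)$;*
- *$\tau>t$ if $K\ge\kappa(t)\,t\log D$;*
- *$\tau\ge\min\{K,\lfloor D/p\rfloor\}$.*

*(c) Let $K\le\kappa(t)$ and $\binom{q+r}{r}\ge Kpq$. For almost every $\Theta$ we have $\tau\le t+r+1$, unless the input moments up to that degree lie in a null set.*

*Proof:* See Appendix E.

*Remark 3.* For almost every system, $D\ge(q+t)K^{1/t}$ sensors give $\tau\le2t+2$. Conversely, $\tau\le t<K$ forces both $D>q\,(K/(t\log D))^{1/t}$ and $p>q/t$. So a bounded exponent needs a sensor count proportional to the number of inputs, as in [1], but any fixed power of $K$ can replace $K$.

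If $p/q$ is fixed and $q$ grows as a power of $K$, then (b) and (c) give $\tau\sim\log K/\log(1+p/q)$ for generic systems and inputs.

## VI. EXAMPLES

### A. SISO JLM with a common input distribution

Let $p=q=1$ and $\lambda_k=\pi_k\lambda$ with $\lambda$ symmetric. A form of degree $t$ in $\mathcal I$ can be written $F=W\prod_k(y-\theta_kx)$ with $\deg W=t-K$. Then
$$b_h(F)=\int x^td\lambda\cdot\sum_k\pi_kh_kW(1,\theta_k)\prod_{j\ne k}(\theta_k-\theta_j).$$
Some $h\neq0$ annihilates the sum for all $W$ of degree at most $K-2$. The integral vanishes for $t=2K-1$. Hence $\tau=2K$, and the general bound in Theorem 4(a) is tight.

### B. A crowded fan

Let $p=q=\sigma=1$ and $\pi_k=1/K$. Take $\theta_1=-1$ and $\theta_j=1+j/K^2$ for $j\ge2$. Let $u$ denote signed arclength on each line.

On the lines $j\ge2$, let $u$ be uniform on $[K^3,K^3+1]$. On line 1, its law $\beta$ has two parts:

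- with probability $1-\gamma$, it is uniform on $[u_0,u_0+1]$, where $u_0^2=2K/(1+\varepsilon)$;
- with probability $\gamma=e^{-c_0K}$, it is uniform on $[-3\sqrt K,3\sqrt K]$.

Line 1 is almost perpendicular to all the others, and almost all of its samples are far from them. Appendix D shows that, for small $c_0$, its slope still retains only an exponentially small fraction of the clairvoyant information.

## VII. CONCLUSIONS

Under A1–A3, all the asymptotic information about a JLM is carried by the polynomials that vanish on its submodels. This gives the exact bound, a criterion for its agreement with the C-CRB, and the role of the sensor count.

Several questions remain. We do not say how large $N$ must be. The threshold criterion is explicit in both directions only for one output. Unknown noise variances, finite input alphabets and computation for large $K$ are not treated.

## APPENDIX

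Dividing the data by $\sigma$ changes neither $J$ nor $J_c$, so we take $\sigma=1$ in Appendices A–D.

### A. Preliminaries

The Segal–Bargmann isometry [14] states that if $\mathbb E\psi(\mu+g)^2<\infty$, then $F(z)=\mathbb E\psi(z+g)$ extends to an entire function and
$$\mathbb E\psi(\mu+g)^2=\|F\|_{\mu,1}^2. \tag{2}$$
Applying Cauchy–Schwarz to the Taylor series gives, for every $\sigma$ and $w\in\mathbb C^D$,
$$|F(\mu+w)|\le e^{|w|^2/(2\sigma^2)}\|F\|_{\mu,\sigma}. \tag{3}$$
Let $\bar{\mathcal I}$ be the space of entire functions that vanish on $V$ and have $\|F\|<\infty$.

**Lemma 1.** *$\mathcal I$ is dense in $\bar{\mathcal I}$.*

*Proof:* We have $\|F\|^2=\int_{\mathbb C^D}|F|^2\omega$, where $\omega(w)=\pi^{-D}\int e^{-|w-\mu|^2}d\nu$.

For $t\ge1$, $|tw-\mu|^2\ge|w-\mu|^2-|\mu|^2$, and so $\omega(tw)\le e^{R^2}\omega(w)$. The dilations $F_\rho(w)=F(\rho w)$, $\frac12\le\rho<1$, are therefore uniformly bounded on $L^2(\omega)$. As $\rho\to1$ they converge to the identity on compactly supported continuous functions, and hence on all of $L^2(\omega)$.

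Fix $\rho$ and choose $\epsilon>0$ with $\rho^2(1+\epsilon)<1-\epsilon$. Since
$$ce^{-(1+\epsilon)|w|^2}\le\omega(w)\le Ce^{-(1-\epsilon)|w|^2},$$
$F_\rho$ is square integrable against the radial weight $e^{-(1-\epsilon)|w|^2}$. Its Taylor series converges in that norm, and thus in $L^2(\omega)$. Because $V$ is a cone, every homogeneous term of the series vanishes on $V$. ∎

**Lemma 2.** *Formula (1) defines a quadratic form, $J_m\uparrow J$, and*
$$h^T(J_c-J)h=\inf_{F\in\bar{\mathcal I}}\ \sum_k\int\mathbb E\big|F(\mu+\zeta)-\zeta^TL_k\mu\big|^2d\nu_k. \tag{4}$$

*Proof:* Regard $F(\mu+\zeta)$ and $T_h=\zeta^TL_k\mu$ as square integrable functions of $(k,\mu,\zeta)$. Their squared norms are $\|F\|^2$ and $h^TJ_ch$. Their inner product is $\sum_k\int\nabla F(\mu)^TL_k\mu\,d\nu_k$, which equals $b_h(F)$ because $\nabla F(\mu)\perp S_k$.

Thus $h^TJh$ is the squared norm of the projection of $T_h$ onto the closure of $\mathcal I$, and $h^TJ_mh$ is that of its projection onto $\mathcal I_m$. The claims follow from Lemma 1 and Pythagoras' theorem. ∎

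### B. Proof of Theorem 1

Let $H_k\ne0$. Suppose that a polynomial $G_k$ vanishes on every $S_j$ with $j\ne k$, but not on $S_k$. Then
$$F=G_k^2\,(y-\Theta_kx)^TH_kx\in\mathcal I,\qquad b_h(F)=\int G_k^2|H_kx|^2d\nu_k>0, \tag{5}$$
where positivity follows from A3. A product of $K-1$ linear forms serves as $G_k$, so $J_{2K}$ is positive definite. Lemma 2 gives $J_m\uparrow J\preceq J_c$.

*Part (a).* First draw the pairs $(k_n,d_n)$ i.i.d. from $\lambda=(\lambda_k)$. Consider the paths $(\Theta+th,(1+t\varphi)\lambda)$, with $\varphi$ bounded and of mean zero. They are differentiable in quadratic mean, with score
$$\mathbb E[g^T(0,H_kx)\mid z]+\mathbb E[\varphi\mid z].$$

Let $\psi(z)$ be square integrable with mean zero, and put $F(z)=\mathbb E\psi(z+g)$. The inner products of $\psi$ with the two terms of the score are $b_h(F)$ and $\int F\varphi\,d\nu$. Hence $\psi$ is orthogonal to all nuisance scores exactly when $F=0$ $\nu$-almost everywhere. By A3 and analyticity, this means that $F=0$ on $V$.

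By (2), such a $\psi$ has variance $\|F\|^2$ and $F\in\bar{\mathcal I}$. Every $F\in\mathcal I$ arises in this way, from $\psi=\mathcal HF$. By Lemma 1, the efficient information is $J$.

We now apply the local asymptotic minimax theorem [13, Theorem 25.21 and Lemma 25.25] to the loss $\min\{(a^T\cdot)^2,M\}$ with $M$ large. It provides finitely many paths such that, at $t=N^{-1/2}$, the largest risk of $\sqrt N(\hat\Theta-\Theta_N)$ has lower limit at least $a^TJ^{-1}a-\varepsilon$.

On these paths the empirical law of the record is within $o(1)$ of $\lambda$, in a metric for weak convergence, with probability $1-o(1)$. The loss is bounded, so some such record has conditional risk at least the average risk minus $o(1)$. These records form the required local sequence.

*Part (b), Step 1.* Divide the criterion by $\prod_k\|[-\Theta_k',I]\|_F^2\ge1$. The quotient converges uniformly in probability to $\int\prod_k|Y_kz|^2d\nu$, where $Y_k$ is $[-\Theta'_k,I]$ normalized.

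The closure of the set of normalized matrices is compact and consists of matrices $[-X,tI]$. Such a matrix annihilates $S_j$ only if $t>0$ and $X=t\Theta_j$. By A3, the limit therefore vanishes only if every true matrix occurs among the $\Theta'_k$.

It follows that, with probability tending to one, the criterion is bounded away from zero for $K'<K$. The same holds for $K'=K$ outside any neighborhood of the reorderings of $\Theta$. At $\Theta_N$ the criterion is $O_P(N^{-1/2})$. So $\hat K$ and $\tilde\Theta$ are consistent.

The gradient of the criterion at $\Theta_N$ has mean zero and is $O_P(N^{-1/2})$. The Hessian converges locally uniformly, and its limit at $\Theta$ is the positive definite form
$$2\sum_k\int|H_kx|^2\prod_{j\ne k}|(\Theta_k-\Theta_j)x|^2d\lambda_k .$$
Thus $\tilde\Theta-\Theta_N=O_P(N^{-1/2})$.

*Step 2.* The statistics $\langle z^\alpha\rangle$ used here number $N^{o(1)}$ and have variance at most $N^{-1+o(1)}$. So the empirical law of the $\mu_n$ is feasible with probability tending to one. Every moment of $\hat\nu$ converges in probability to that of $\nu$. Since $\nu$ has compact support, $\hat\nu$ converges weakly to $\nu$. By A3, $\nu$-almost every point lies on exactly one subspace. Hence $\hat\eta\to\eta$ in probability.

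*Steps 3 and 4.* We have $A(\tilde\Theta)=A(\Theta)+O_P(N^{-1/2})$. Therefore $UU^T$ converges to the projector onto $\mathcal I_m$, and $U^TA(\tilde\Theta)=O_P(N^{-1/2})$. By (2), $\hat\Sigma$ converges to the Gram matrix of the norm $\|\cdot\|$. So $\hat W\to W$ and $\hat B\to B$, where $B^TWB=J_m$.

Let $\eta_N$ be the empirical input moments, and put $e_N=\langle v\rangle-A(\Theta_N)\eta_N$. Then
$$\begin{aligned}\hat W\big(\langle v\rangle-A(\tilde\Theta)\hat\eta\big)&=\hat We_N+\hat W\big(A(\Theta_N)-A(\tilde\Theta)\big)\eta_N+\hat WA(\tilde\Theta)(\eta_N-\hat\eta)\\&=We_N+WB(\Theta_N-\tilde\Theta)+o_P(N^{-1/2}).\end{aligned}$$
This gives $\hat\Theta-\Theta_N=J_m^{-1}B^TWe_N+o_P(N^{-1/2})$. By Lyapunov's central limit theorem and (2), $\sqrt N\,We_N\Rightarrow\mathcal N(0,W)$. The claim follows. ∎

### C. Proof of Theorem 2

Assume A4. Suppose that most of the input consists of designated *good* points, each with $|\mu|\le R$ and $\Delta_1\ge\delta$. Let $\delta'\to\infty$ with $\delta'=o(\delta)$. Let $O_k$ be the union of the open balls of radius $\delta'$ about the good points of $S_k$.

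**Lemma 3.** *Suppose that for each $a\in O_k$ there is an entire function $G_a$, measurable in $a$, that vanishes on all $S_j$ with $j\ne k$ and satisfies*
$$|G_a(a+u+iv)|\le2e^{\alpha_1|u|^2+\alpha_2|v|^2}\qquad(u,v\in\mathbb R^D),$$
*with fixed $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2<\frac12$. Suppose also that $G_a(a+w)\to1$ uniformly in $k$, $a$ and bounded $w$. Then the C-CRB is attainable.*

*Proof:* Choose $\alpha_1<\alpha<\frac12-\alpha_2$ and put
$$\chi_k(z)=(\alpha/\pi)^{D/2}\int_{O_k}e^{-\alpha(z-a)^T(z-a)}G_a(z)\,da .$$
This function is entire and vanishes on the other subspaces. At $z=a+u+iv$ the integrand has modulus at most
$$2e^{-(\alpha-\alpha_1)|u|^2+\alpha_3|v|^2},\qquad \alpha_3=\alpha+\alpha_2<\tfrac12 .$$
For $\mu\in S_k$ and $w=u+iv$ this has three consequences.

1. We have $|\chi_k(\mu+w)|\le Ce^{\alpha_3|v|^2}$.
2. For fixed $w$, $\chi_k(\mu+w)\to1$ uniformly over good $\mu$. This follows by dominated convergence, because $O_k$ contains the ball of radius $\delta'$ about $\mu$ and the normalized Gaussian integral over $\mathbb R^D$ equals 1 for every complex $z$.
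3. The sets $O_j$ with $j\ne k$ are disjoint and lie at distance at least $\delta/2$ from $S_k$. Hence
$$\sum_{j\ne k}|\chi_j(\mu+w)|\le Ce^{\alpha_3|v|^2}\big(e^{-c\delta^2}+\mathbf 1_{|u|\ge\delta/4}\big).$$

Since $2\alpha_3<1$, any polynomial times $e^{2\alpha_3|v|^2}$ is integrable under the law of $\zeta$.

Given $h$, take $F(z)=\sum_j\chi_j(z)\,z^TL_jz$, which lies in $\bar{\mathcal I}$. Put $E=h^TJ_ch$, so that $E\ge\sum_k\ell_k\|L_k\|_F^2$. At $z=\mu+\zeta$ with $\mu\in S_k$,
$$F(z)-\zeta^TL_k\mu=(\chi_k(z)-1)\,\zeta^TL_k\mu+\chi_k(z)\,\zeta^TL_k\zeta+\sum_{j\ne k}\chi_j(z)\,z^TL_jz .$$
We bound the contribution of each term to (4).

- By facts 1 and 2, the first term has mean square $o(1)|L_k\mu|^2$ at good points and at most $C|L_k\mu|^2$ elsewhere. It contributes $o(E)$.
- The second contributes at most $C\sum_k\pi_k\|L_k\|_F^2$, which is $o(E)$ by A4.
- By fact 3, the third contributes at most $CR^4e^{-c\delta^2}E/\min_k\pi_k$, which is $o(E)$ by A4.

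These bounds are uniform in $h$, so (4) proves the lemma. ∎

*Part (a).* Call $\mu$ good if in addition $\xi_2(\mu)<\epsilon$, where $\epsilon\to0$ is chosen so that most of the input is good. By (3), each good $\mu$ has a function $G$ that vanishes on the other subspaces and satisfies
$$|G(z)-1|\le\sqrt\epsilon\,e^{|z-\mu|^2/8}.$$
Countably many of the balls cover $O_k$. Let $G_a$ be the function attached to the center of the first one containing $a$. Since $|z-\mu|^2\le\frac32|z-a|^2+3\delta'^2$,
$$|G_a(a+w)-1|\le\sqrt\epsilon\,e^{3\delta'^2/8}e^{3|w|^2/16}.$$
If $\delta'$ grows slowly enough, Lemma 3 applies with $\alpha_1=\alpha_2=3/16$.

*Part (b).* Suppose that $J_c-J\preceq\epsilon J_c$ with $0<\epsilon\to0$, and fix $k$. Let $w_1,\dots,w_p$ be orthonormal coordinates on $S_k^\perp$. Let $\phi_1,\dots,\phi_q$ be linear forms on $S_k$ that are orthonormal in $L^2(\nu_k)$.

Every linear map $S_k\to S_k^\perp$ equals $L_k$ for some $H_k$. Therefore (4) and Lemma 1 provide $F_{ri}\in\mathcal I$ with
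$$\int\|F_{ri}-\phi_r(\mu)w_i\|_{\mu,1}^2\,d\nu_k\le2\epsilon .$$
Call $\mu$ *resolved* if, for some $r$,
$$\sum_i\|F_{ri}-\phi_r(\mu)w_i\|^2_{\mu,1}<\sqrt\epsilon\,\phi_r(\mu)^2 .$$
The unresolved points contribute at most $2p\sqrt\epsilon$ to each $\int\phi_r^2d\nu_k$. So most of the input is resolved.

At a resolved point, $F_{ri}/\phi_r(\mu)-w_i$ vanishes on $S_k$. Expand it about $\mu$ in orthonormal coordinates that include $w_1,\dots,w_p$. Assign each monomial to the first $w_l$ that divides it. This gives
$$F_{ri}/\phi_r(\mu)=w_i+\sum_{l=1}^pX_{il}w_l,\qquad\|X_{il}\|_{\mu,1}\le\epsilon^{1/4},$$
because the monomials are orthogonal and dividing one by $w_l$ does not increase its norm.

Put $G=\det(I+X)$. At a point of $S_j\setminus S_k$, the vector $(w_1,\dots,w_p)$ is nonzero and lies in the kernel of $I+X$. Hence $G$ vanishes on $S_j$ for all $j\ne k$. By (3),
$$|G(\mu+w)-1|\le C\epsilon^{1/4}e^{p|w|^2/2}.$$
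It follows that $\|G-1\|^2_{\mu,1/\sqrt{2p}}\le C\sqrt\epsilon$. Dividing by $G(\mu)=1+o(1)$ shows that $\xi_{1/\sqrt{2p}}(\mu)\le C\sqrt\epsilon$. ∎

### D. Proof of Theorem 3

*Sufficiency in (a) and (b).* Call $\mu$ good if it also satisfies the relevant hypothesis. For $a\in O_k$ and $j\ne k$ put
$$t_j(z)=\frac{(\Pi_ja)^T(z-a)}{|\Pi_ja|^2},$$
which equals $-1$ on $S_j$. The distances $|\Pi_ja|$ are $1+o(1)$ times those of a nearby good point.

For (a), take $G_a=\prod_j(1-t_j^4)$. The product formula for $\sinh$ gives, eventually,
$$|G_a(a+w)|\le\prod_{j\ge1}\Big(1+\frac{|w|^4}{(12.8j)^2}\Big)\le e^{\pi|w|^2/12.8}.$$
Also $\sum_j|t_j|^4\le C|w|^4\sum_j\min(\delta^{-4},j^{-2})\to0$. Since $2\pi/12.8<\frac12$, Lemma 3 applies.

For (b), take the Weierstrass product $G_a=\prod_j(1+t_j)e^{-t_j+t_j^2/2}$. From $|1+t|^2\le e^{2\operatorname{Re}t+|t|^2}$ we get
$$\big|(1+t)e^{-t+t^2/2}\big|\le e^{(\operatorname{Re}t)^2}.$$
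So the growth condition holds with $\alpha_1=\frac12-\frac\varepsilon2$ and $\alpha_2=0$. Each factor is $1+O(|t_j|^3)$, and $\sum_j|t_j|^3\le C|w|^3/\delta\to0$. Lemma 3 applies again.

*Necessity in (a).* Let $p=1$. By Theorem 2(b) and (3), for most $\mu$ there is an entire $G$ that vanishes on the other hyperplanes, with $G(\mu)=1$ and $|G(\mu+w)|^2\le2e^{2|w|^2}$.

Let $n_1,\dots,n_j$ be the unit normals of the $j$ nearest of these hyperplanes. For a uniform unit vector $\vartheta\in\mathbb C^D$,
$$\mathbb E\log|n_i^T\vartheta|^2=-\sum_{l<D}1/l\ge-\log(eD).$$
So we may choose $\vartheta$ such that $\prod_i|n_i^T\vartheta|^2\ge(eD)^{-j}$ and the line $\mu+\mathbb C\vartheta$ meets the complexified hyperplanes at distinct points. These points are zeros of $G$, at distances $\Delta_i/|n_i^T\vartheta|$ from $\mu$.

Jensen's formula on the disc of squared radius $j/2$ gives
$$1\le2\,\big(2e^2D\Delta_j^2/j\big)^j .$$
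Thus $j/\Delta_j^2\le4e^2D<30D$ for every $j$.

*Part (c).* Take the model of Section VI-B. Apart from the part of mass $\gamma$, its points satisfy $\Delta_1\ge\sqrt K$ and $\sum_j\Delta_j^{-2}\le(1+\varepsilon)/2+o(1)$. Also $\ell_k/\pi_k\ge K/2$ and $R=K^3+1$. This verifies A4 and the condition on the distances. Such a point is mislabeled only if $|g|\ge\sqrt K/2$, which gives the labeling claim.

Let $F\in\mathcal I$, and let $f(u)$ be its normal derivative along line 1. Since $F$ is divisible by $K$ linear forms, $f$ has a zero of order at least $K-1$ at the origin. Put
$$\mathcal E=\int\mathbb E|f(u+\zeta_1)|^2d\beta(u).$$
Keeping only the terms of $\|F\|^2$ on line 1 with exactly one normal derivative gives $\|F\|^2\ge\mathcal E/K$. So if $h$ perturbs $\theta_1$ alone,
$$\frac{b_h(F)^2}{\|F\|^2\,h^TJ_ch}\le\frac{(\int uf\,d\beta)^2}{\mathcal E\int u^2d\beta}. \tag{6}$$

Let $\rho^2=2(K-1)$ and $\tilde f(w)=f(w)e^{w^2/4}$. Then $|\tilde f(w)|^2e^{-|w|^2/2}=|f(w)|^2e^{-(\operatorname{Im}w)^2}$. The part of $\beta$ of mass $\gamma$ therefore gives
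$$\int_{|w|\le\rho+1}|\tilde f(w)|^2e^{-|w|^2/2}\,dw\le C\sqrt K\gamma^{-1}\mathcal E .$$
Apply the mean value inequality to $t\mapsto\tilde f(w+t)e^{-\bar wt/2}$ on the unit disc. It shows that $|\tilde f(w)|^2e^{-\rho^2/2}$ obeys the same bound on the circle $|w|=\rho$. The Schwarz lemma now yields, for real $u$ with $t=u^2/\rho^2<1$,
$$f(u)^2\le C\sqrt K\gamma^{-1}\big(te^{1-t}\big)^{K-1}\mathcal E .$$

On $[u_0,u_0+1]$ we have $t\to1/(1+\varepsilon)$. So $(te^{1-t})^{K-1}\le\gamma^2$ there, if $c_0$ is small. By Cauchy–Schwarz, the part of mass $\gamma$ contributes at most $(9K\gamma\mathcal E)^{1/2}$ to $|\int uf\,d\beta|$. Since $\int u^2d\beta\ge K/2$, the ratio (6) is at most $C\sqrt K\gamma$. Finally, $(J^{-1})_{11}\ge1/J_{11}$ and $J_c$ is diagonal.

For general $q$ and $p$, let $\Theta_k$ have $\theta_k$ as its $(1,1)$ entry and zeros elsewhere. Draw the additional inputs independently and uniformly from $[-K,K]$. The distances are unchanged, A4 still holds, and $J_c$ remains diagonal. Apply the estimate for each value of the additional inputs, and integrate using Cauchy–Schwarz. ∎

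### E. Proof of Theorem 4

*Part (a).* The elements of a fixed basis of $\mathcal I_\tau$ have $\|F\|^2\le C\sigma^{2\tau}$ for $\sigma\ge1$. No nonzero $h$ annihilates all their sensitivities. Hence $J\succeq c\sigma^{-2\tau}I$.

Conversely, choose a unit vector $h$ with $b_h=0$ on $\mathcal I_{\tau-1}$. Let $F\in\mathcal I$ have homogeneous parts $F_t\in\mathcal I$, and let $\sigma\ge2(R+1)$. By (3), $|F|\le e^2\|F\|$ on the complex ball of radius $\sigma$. Cauchy's estimates give
$$|\nabla F_t(\mu)|\le e^2\|F\|\big((R+1)/\sigma\big)^t\qquad(|\mu|\le R).$$
Summing over $t\ge\tau$ yields $|b_h(F)|\le C\sigma^{-\tau}\|F\|$, so $h^TJh\le C\sigma^{-2\tau}$.

The bounds on $\tau$ follow from (5). For independent subspaces, $G_k$ can be taken linear.

*Part (b), first claim.* If $K\le\kappa(t)$, counting dimensions gives a nonzero form $G_k$ of degree $t$ that vanishes on the other $K-1$ subspaces. For almost every $\Theta_k$ it does not vanish on $S_k$. Fubini's theorem and (5) give $\tau\le2t+2$.

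*Second claim.* We use a standard averaging argument. The unitary group acts irreducibly on $\operatorname{Sym}^t\mathbb C^D$. So for a uniformly random complex $q$-dimensional subspace $S$, the projector $P_S$ onto $\operatorname{Sym}^tS$ has mean $I/\kappa(t)$.

Choose subspaces one at a time. Let $W$ be the orthogonal complement of the sum of the symmetric powers chosen so far, with projector $P_W$. Some $S$ satisfies
$$\operatorname{rank}(P_SP_W)\ge\operatorname{tr}(P_SP_W)\ge\dim W/\kappa(t).$$
Adding it multiplies $\dim W$ by at most $1-1/\kappa(t)$. Initially $\dim W\le D^t$, so $W=0$ after $K\ge\kappa(t)\,t\log D$ steps.

Then no nonzero form of degree $t$ vanishes on the chosen subspaces. This condition is Zariski open, and the real graphs are Zariski dense in the Grassmannian. It therefore holds for almost every real $\Theta$. For such $\Theta$ we have $\mathcal I_t=\{0\}$, and so $\tau>t$.

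*Third claim.* Let $r=\min\{K,\lfloor D/p\rfloor\}$. For almost every $\Theta$ the normal spaces of $S_1,\dots,S_r$ are independent. In suitable linear coordinates, these subspaces are the zero sets of $r$ disjoint blocks of variables. Every monomial of an $F\in\mathcal I$ must contain a variable from each block. Hence $\tau\ge r$.

*Part (c).* Fix $h\ne0$, and choose $k$ and $i$ with $(H_kx)_i\not\equiv0$. With $G_k$ as above, consider
$$F=G_k\,(y-\Theta_kx)_i\,W(x),\qquad\deg W\le r .$$
Then $b_h(F)$ is a linear function of the input moments. Its $\lambda_k$-part is the integral of $G_k(x,\Theta_kx)(H_kx)_iW(x)$, so linearly independent $W$ give linearly independent functions.

The moment vectors for which $b_h$ vanishes on $\mathcal I_{t+r+1}$ thus have codimension at least $\binom{q+r}{r}\ge Kpq$. The unit vectors $h$ form a sphere of dimension $Kpq-1$. The union of these sets over $h$ is therefore a semialgebraic cone of positive codimension. It is a null set, also under the normalization $\sum_k\pi_k=1$. ∎
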